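\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ered}{\mathcal{E}_{\mathrm{red}}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\up}{\mathit{up}}
\newcommand{\nnz}{\mathit{nnz}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Fast M\"obius and Zeta Transforms Without Dilworth's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
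The zeta transform sums a function on a finite poset over everything below each element, and the M\"obius transform undoes this. Pegolotti, Seifert, and P\"uschel showed that on a poset with $n$ elements and width $k$, given by a connected directed acyclic graph with edge set $\E$, both transforms take at most $nk-k$ additions and subtractions and $O(nk)$ time and space, after a precomputation in $O(n|\E|)$ time. Their proof relies on Dilworth's theorem, a maximum matching algorithm, and a reachability algorithm of Simon. We prove the same bounds without any of these. From each column of the zeta matrix we subtract the largest other column contained in it, and a short double count shows that at most $nk$ nonzero entries remain. The precomputation is plain graph search, and the number of additions and subtractions is never larger than with their method. If a minimum chain decomposition is supplied with the input, we also recover their faster construction.
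\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(\Pc,\preceq)$ be a finite partially ordered set (poset). The \emph{zeta transform} sends a function $f:\Pc\to\R$ to the function
\begin{equation}\label{eq:zeta}
g(x)=\sum_{y\preceq x}f(y).
\end{equation}
Its inverse, which recovers $f$ from $g$, is the \emph{M\"obius transform}~\cite{rota}. For $n=|\Pc|$, evaluating or solving~\eqref{eq:zeta} term by term can take $\Theta(n^2)$ operations.

Pegolotti, Seifert, and P\"uschel~\cite{psp} reduced this to $nk-k$ operations and $O(nk)$ time and space, where $k$ is the width of $\Pc$. Their input is a connected directed acyclic graph (DAG) $\G=(\Pc,\E)$, which they preprocess once in $O(n|\E|)$ time. They split $\Pc$ into $k$ chains and assemble each value of $g$ from partial sums along these chains. This draws on three results. Dilworth's theorem~\cite{dilworth} shows that the chains exist, Fulkerson's reduction to maximum matching~\cite{fulkerson} finds them, and Simon's algorithm~\cite{simon} determines which partial sums are needed.

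In this paper we prove their theorem (Theorem~\ref{thm:main}) from the definition of width alone. We let each element reuse the work done for one greedily chosen element above it. The remaining cost of the element is then the length of an interval in $\{2,\dots,n\}$, and comparable elements have disjoint intervals. So no point is covered more than $k$ times, and the total cost is at most $(n-1)k$. Section~\ref{sec:main} contains the whole proof, including the precomputation.

Two finer statements in~\cite{psp} refer to a given chain decomposition: an exact operation count, and the time $O(|\E|+|\Ered|\,k)$ for the rest of the precomputation once $k$ chains are known, where $\Ered$ is the set of cover edges. We recover both in Section~\ref{sec:alg} and show that our operation count is never larger. The second statement uses Simon's procedure, whose proof we include. Theorem~\ref{thm:main} depends on neither.

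\mypar{Related work}
Fast transforms were known earlier for special posets, such as powersets~\cite{yates}, lattices with few irreducibles~\cite{bjorklund}, and semimodular lattices~\cite{kaski}. For the width bound on arbitrary posets, the only previous proof we know is that of~\cite{psp}. From it we keep the idea of writing the zeta matrix in terms of two sparse triangular matrices, so that one factorization serves both transforms.

The ingredients of our factorization are also known. Multiplying by a $0/1$ matrix through differences along a spanning tree is due to Bj\"orklund and Lingas~\cite{bl}; see~\cite[Lemma~3.4]{anand} for the version with columns. Our greedy choice is the rule by which Agrawal, Borgida, and Jagadish~\cite{abj} build their optimal tree cover for reachability queries. They also show that this cover needs no more storage than a cover by chains, which bounds its size by $O(nk)$ if one invokes Dilworth's theorem. Our contribution is the direct count in Lemma~\ref{lem:count}, which makes chains unnecessary, and its use for the two transforms. The count is in the spirit of Mirsky's argument~\cite{mirsky}, in which the level sets of a strictly monotone function are antichains.

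\mypar{Applications}
The two transforms are used in enumeration, in the theory of belief functions, and as a Fourier transform pair for data on DAGs. We refer to~\cite{psp} for an overview.

\section{Background}\label{sec:back}

We fix the notation and the cost model, following the conventions of~\cite{psp}.

\subsection{Posets and Directed Acyclic Graphs}

\mypar{Posets}
A \emph{chain} is a set of pairwise comparable elements, and an \emph{antichain} is a set of pairwise incomparable ones. The \emph{width} $k$ is the largest size of an antichain. For $y\in\Pc$ we write
\[
\up(y)=\{x\in\Pc : y\preceq x\},\qquad h(y)=|\up(y)|.
\]
If $y\prec x$, then $\up(x)\subseteq\up(y)\setminus\{y\}$.

\mypar{DAGs and posets}
The input is a DAG $\G=(\Pc,\E)$ stored as adjacency lists, and $y\preceq x$ means that a path leads from $x$ to $y$. The set $\Ered\subseteq\E$ of \emph{cover edges} consists of the edges with no element strictly between their ends. As in~\cite{psp}, the underlying undirected graph is connected, and we take $n\ge2$. Hence $n-1\le|\Ered|\le|\E|$. After a topological sort, in $O(|\E|)$ time, we may assume that $\Pc=\{1,\dots,n\}$ and that larger elements of the poset have smaller numbers.

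\subsection{Zeta and M\"obius transform}

In vector form,~\eqref{eq:zeta} reads $\vect g=Z\vect f$, where column $y$ of $Z$ is the indicator vector of $\up(y)$. The matrix $Z$ is \emph{unitriangular}, that is, upper triangular with ones on the diagonal. The M\"obius transform is $\vect f=Z^{-1}\vect g$.

\mypar{Cost model}
We work on a unit-cost random access machine in which an index or a real number occupies one cell. An \emph{operation} is an addition or subtraction of two real numbers. Given a sparsely stored unitriangular matrix with entries in $\{0,\pm1\}$, we can multiply a vector by it, or solve a linear system with it by back substitution, using one operation per nonzero entry off the diagonal.

\section{Main results}\label{sec:main}

\begin{theorem}[Pegolotti, Seifert, and P\"uschel~\cite{psp}]\label{thm:main}
Let $\Pc$ be a poset with $n\ge2$ elements and width $k$, given by a connected DAG $(\Pc,\E)$. After a single precomputation in $O(n|\E|)$ time and $O(nk+|\E|)$ space, the zeta transform and the M\"obius transform of any function on $\Pc$ can each be computed with at most $nk-k$ operations, in $O(nk)$ time and space.
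\end{theorem}

We factor $Z$, count the entries of the factors, and then construct them.

\mypar{Factorization}
For each element $y$ that is not maximal, choose as its \emph{parent} an element $p(y)\succ y$ for which $h(p(y))$ is as large as possible. Put
\[
\Dc(y)=\up(y)\setminus\up(p(y)),\qquad b(y)=h(p(y)).
\]
If $y$ has no parent, put $\Dc(y)=\up(y)$ and $b(y)=1$.

Let $U$ be the matrix whose column $y$ is the indicator vector of $\Dc(y)$. Let $S$ be the identity matrix with an extra entry $-1$ in each position $(p(y),y)$. Multiplying $Z$ on the right by $S$ subtracts column $p(y)$ from column $y$. Since $\up(p(y))\subseteq\up(y)$, this gives
\begin{equation}\label{eq:fac}
ZS=U.
\end{equation}
Both $S$ and $U$ are unitriangular, because $p(y)\succ y$ and $y\in\Dc(y)\subseteq\up(y)$.

\mypar{Fast zeta and M\"obius transforms}
By~\eqref{eq:fac}, we have $Z=US^{-1}$ and $Z^{-1}=SU^{-1}$. Each transform is thus a back substitution with one of the matrices $S,U$, followed by a multiplication by the other.

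If $y$ has a parent, column $y$ contains $h(y)-b(y)-1$ nonzero entries off the diagonal in $U$, and one in $S$. Otherwise it contains $h(y)-1$ in $U$, and none in $S$. So each transform takes exactly
\begin{equation}\label{eq:cost}
C=\sum_{y\in\Pc}\bigl(h(y)-b(y)\bigr)
\end{equation}
operations, and $O(n+C)$ time and space, including the storage for $S$ and $U$.

\begin{lemma}\label{lem:count}
$C\le nk-k$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cost}, $C$ is the total size of the integer intervals
\[
\Ic(y)=\{t : b(y)<t\le h(y)\}\subseteq\{2,\dots,n\}.
\]
If $y\prec x$, then $h(x)\le b(y)$ by the choice of $p(y)$, so $\Ic(x)$ and $\Ic(y)$ are disjoint. The elements whose intervals contain a given $t$ therefore form an antichain. Hence each of the $n-1$ values of $t$ is counted at most $k$ times.
\end{proof}

\mypar{Precomputation}
A graph search from $y$ along reversed edges lists $\up(y)$ in $O(|\E|)$ time. One search from each element gives all values of $h$. Then, for each $y$ in turn, we list $\up(y)$ again, pick $p(y)$ from it if $y$ is not maximal, and remove $\up(p(y))$ by one more search to obtain $\Dc(y)$. These at most $3n$ searches take $O(n|\E|)$ time. They share $O(|\E|)$ working space, and the output has size $O(n+C)=O(nk)$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

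\mypar{Example}
The running example of~\cite{psp} has $n=12$, $k=4$, and the edges
\begin{gather*}
1\to3,4,6;\qquad 2\to4,5;\qquad 3\to7,8;\qquad 4\to7,9;\qquad 5\to10;\\
6\to8,9;\qquad 7\to10;\qquad 8\to11;\qquad 9\to12;\qquad 10\to11,12.
\end{gather*}
Breaking ties in favor of the smaller number, we obtain the following table, where a dot stands for no parent or an empty set.
\begin{center}
\begin{tabular}{l*{12}{c}}
\toprule
$y$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12\\
\midrule
$h(y)$ & 1 & 1 & 2 & 3 & 2 & 2 & 5 & 4 & 5 & 7 & 10 & 10\\
$p(y)$ & $\cdot$ & $\cdot$ & 1 & 1 & 2 & 1 & 4 & 3 & 4 & 7 & 10 & 10\\
$\Dc(y)\setminus\{y\}$ & $\cdot$ & $\cdot$ & $\cdot$ & 2 & $\cdot$ & $\cdot$ & 3 & 6 & 6 & 5 & 6,\,8 & 6,\,9\\
$\Ic(y)$ & $\cdot$ & $\cdot$ & 2 & 2--3 & 2 & 2 & 4--5 & 3--4 & 4--5 & 6--7 & 8--10 & 8--10\\
\bottomrule
\end{tabular}
\end{center}
The value $t=2$ gives the antichain $\{3,4,5,6\}$, and $t=4$ gives $\{7,8,9\}$. Each transform takes $C=19$ operations, against $28$ with the chains used in~\cite{psp}.

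\section{Algorithms}\label{sec:alg}

We first write the transforms as pseudocode, and then treat the case in which a chain decomposition is part of the input.

\mypar{Fast zeta transform}
Algorithm~\ref{alg:zeta} works in place. Its first loop is the back substitution with $S$. Its second loop multiplies by $U$: step $y$ changes only entries with numbers smaller than $y$, so $v[y]$ is read before this loop alters it.

\begin{algorithm}[ht]
\caption{Zeta transform in place}\label{alg:zeta}
\begin{algorithmic}[1]
\REQUIRE The parents $p$, the sets $\Dc$, and an array $v$ holding $\vect f$.
\ENSURE The array $v$ holds $Z\vect f$.
\FOR{$y\gets n$ down to $1$}
  \STATE if $y$ has a parent: $v[p(y)]\gets v[p(y)]+v[y]$
\ENDFOR
\FOR{$y\gets 1$ to $n$}
  \STATE for each $x\in\Dc(y)\setminus\{y\}$: $v[x]\gets v[x]+v[y]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\mypar{Fast M\"obius transform}
Every assignment in Algorithm~\ref{alg:zeta} adds one entry of $v$ to a different one. Executing the assignments in reverse order, with $-$ in place of $+$, therefore computes the M\"obius transform.

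\mypar{Chain decomposition}
Let $\Zc_1,\dots,\Zc_r$ be a partition of $\Pc$ into nonempty chains. Let $N(x,j)$ be the largest $y\in\Zc_j$ with $y\preceq x$, if there is one, and let $\nnz(N)$ be the number of defined entries of the table $N$. With these chains, the transforms of~\cite{psp} take $\nnz(N)-r$ operations.

\begin{proposition}\label{prop:chains}
In the setting of Theorem~\ref{thm:main}, fix a partition of $\Pc$ into $r$ chains.
\begin{enumerate}
\item[(a)] The transforms of Section~\ref{sec:main} take at most $\nnz(N)-r$ operations each.
\item[(b)] If the partition is given with the input, then a precomputation in $O(|\E|+|\Ered|\,r)$ time yields transforms that take $\nnz(N)-r\le nr-r$ operations and $O(nr)$ time and space each.
\end{enumerate}
\end{proposition}

Part~(a) is the comparison of~\cite{abj} in our setting. Part~(b) with $r=k$ is the construction bound of~\cite{psp}.

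\begin{proof}
The derivation of~\eqref{eq:fac} and~\eqref{eq:cost} used only that $p(y)\succ y$ whenever $y$ has a parent. So it also applies if the parent of $y$ is the next larger element of its chain, and the top of each chain has no parent. With these parents,~\eqref{eq:cost} telescopes along $\Zc_j$ to $h(m_j)-1$, where $m_j$ is the least element of $\Zc_j$. Since $N(x,j)$ is defined exactly for $x\in\up(m_j)$, the total is $\nnz(N)-r$. The choice in Section~\ref{sec:main} maximizes every $b(y)$ and hence minimizes~\eqref{eq:cost}. This proves~(a).

For the chain parents and $y\in\Zc_j$, we have $x\in\Dc(y)$ if and only if $N(x,j)=y$. So $S$ and $U$ can be read off the chains and $N$ in $O(nr)$ time. We compute $N$ by Simon's procedure~\cite{simon}. Sort all adjacency lists by number, using one bucket sort in $O(|\E|)$ time. For $x=n,\dots,1$, start with an empty row and go through the edges $(x,z)$ in this sorted order. Skip $z$ if the current entry for its chain is $\succeq z$. Otherwise replace the row by its entrywise maximum with row $z$. At the end, enter $x$ for its own chain. All comparisons are within a chain and take constant time, by the numbering.

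Let $\Wc$ be the set of elements that are $\preceq$ some neighbor of $x$ handled so far. By induction, the current row holds the largest element of $\Wc$ in each chain that meets $\Wc$: a neighbor $z$ is skipped exactly when $z\in\Wc$, in which case it adds nothing to $\Wc$, and otherwise the maximum accounts for all elements $\preceq z$. After the last edge, $\Wc=\{y:y\prec x\}$, so row $x$ is correct. If $(x,z)$ is not a cover edge, then $z$ lies strictly below another neighbor of $x$. That neighbor is handled earlier, so $z$ is skipped. Thus each vertex and each cover edge costs $O(r)$, and every other edge costs $O(1)$. As $n\le|\Ered|+1$, this proves~(b).
\end{proof}

\section{Conclusions}

The $O(nk)$ bound for the zeta and M\"obius transforms follows from one subtraction per column of $Z$ and one double count. Neither the proof of Theorem~\ref{thm:main} nor its algorithm uses a chain decomposition, and the algorithm does not need to know $k$. The factorization of~\cite{psp} is the case of~\eqref{eq:fac} in which parents are taken along chains. We have treated sequential complexity only, and have not repeated the benchmarks or the parallel analysis of~\cite{psp} for the greedy parents.

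\end{document}
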